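# Back-testing extrapolated cure rates without tail assumptions: oracle inequalities and confidence bounds on average over follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** When follow-up is insufficient, the cure rate is estimated by extrapolation, and the answer depends on a tail model and on tuning parameters. We show that these can be chosen from the data, although the target is never observed. Each of $M$ arbitrary extrapolation rules is rerun with shortened follow-up and scored on how well it would have predicted the present Kaplan–Meier value. We assume only independent censoring and continuous lifetimes. In exchange, the guarantees are averages over the length of follow-up, taken with respect to the susceptible cumulative hazard up to a value $L$. For a bounded relative loss, the resulting estimator has risk at most a constant multiple of that of the best rule, plus a remainder of the optimal order $(\log M)/L$, plus a term that is small when the bias of the Kaplan–Meier estimator dominates its sampling error. A second back-test gives a lower confidence bound for the cure rate. In the same averaged sense, it is asymptotically valid for every tail, and it is tight whenever one of the rules is accurate. In a randomized event-driven study without drop-out, the bound has finite-sample coverage given that the study closes. There, validity at error level $\alpha$ for all tails costs a factor $1/\alpha$ in the extrapolated mass, and no less.

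## 1. Introduction

In a cure model, a proportion $1-p$ of the population never experiences the event of interest. The last value of the Kaplan–Meier curve estimates $p$ consistently only under sufficient follow-up [14]. Otherwise some susceptible subjects have their events after the study ends. Their proportion, which we call the missing mass, has to be extrapolated.

Extreme value theory supplies several extrapolations. Escobar-Bach and Van Keilegom [6] and Escobar-Bach, Maller, Van Keilegom and Zhao [7] give three-point formulas for the Fréchet and Gumbel domains. Beirlant, Bladt and Van Keilegom [1] use the top $k$ order statistics, through Pareto, Weibull and log-normal probability plots and two peaks-over-threshold fits. The user must then pick a model, a sample fraction and a penalty. In [1] the model is judged from goodness-of-fit plots, and the choice of sample fraction is left open. Formal procedures for related questions need assumptions of their own, such as parametric families [17], or a monotone tail density together with a time beyond which events are negligible [18].

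The data analysis in [1] ends with a suggestive experiment. The authors artificially shorten the follow-up of a birth registry and check that their estimate stays put. This raises a basic question: can shortened follow-up tell us which extrapolation to trust, and whether to trust any?

At one prescribed follow-up it cannot, because the distribution may do anything afterwards. We prove that it can on average over follow-up lengths, when each halving of the missing mass receives equal weight. No tail condition is needed.

- Theorem 1 is a finite-sample oracle inequality for choosing among arbitrary extrapolation rules. Theorem 2 shows that its remainder has the optimal order, and finds the minimax excess risk in the noise-free problem.
- Theorem 4 gives a confidence bound whose average coverage is controlled even if every rule is wrong. The bound is close to $p$ when the selected rule is accurate.
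- Theorem 5 replaces the average by a randomized event-driven design without drop-out, and determines the exact price of dropping all tail assumptions in that design.

To our knowledge, these are the first guarantees for selecting or validating a cure rate extrapolation that put no condition on the tail.

We borrow exponential weights [13, 2] and weight sharing [11] from online learning. There, as in the long-run coverage results of [9] and in selective prediction [5, 15, 16], the outcome being predicted is eventually revealed. Here it never is, and a wrong rule can look accurate over arbitrarily many scales. The main step is to show that such false records are rare, which we do by adapting the iteration in Khas'minskii's lemma [12]. Selection among extrapolation methods has also been studied in numerical analysis [3], where no method accelerates all convergent sequences [4]. The factor $1/\alpha$ in Theorem 5 is familiar from Gott's argument for a randomly placed observer [10].

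Section 2 defines the procedures and Section 3 states the finite-sample results. Section 4 gives their asymptotic form, with examples, and Section 5 concludes. The theorems are proved in the Appendix.

## 2. Cure rate estimation based on back-testing

Let $T\in(0,\infty]$ be the survival time, with $p=\Pr(T<\infty)>0$ and subdistribution function $F=pF_0$. Throughout, $F_0$ is continuous. The censoring time $C\in[0,\infty]$ is independent of $T$. Its law is arbitrary and may depend on $n$. Take $n$ independent copies of $Z=T\wedge C$ and $\delta=\mathbf 1\{T\le C,\,T<\infty\}$. Let $\hat F_n$ be the Kaplan–Meier estimator and $Y(t)=\#\{j:Z_j\ge t\}$.

A study with follow-up $\tau$ observes
$$\mathcal D_\tau=\{(Z_j\wedge\tau,\ \delta_j\mathbf 1\{Z_j<\tau\}):j\le n\}.$$
Its missing mass is $\varepsilon(\tau)=p-F(\tau)$. A *rule* is any Borel function $\hat p(\tau)$ of $(\tau,\mathcal D_\tau)$, and an *estimator* is a possibly randomized rule. Each method of [1, 6, 7], with each choice of tuning parameters, is a rule.

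Suppose the curve has reached height $x$ and will end at $q>x$. The loss of a forecast $a$ is
$$\ell(a;x,q)=\min\Big\{1,\frac{|a-q|}{(a\vee q)-x}\Big\}=1-\min(r,1/r),\qquad r=\frac{(a-x)_+}{q-x}.\tag{2.1}$$
This is a relative error in the missing mass. An exact forecast has loss 0, and not extrapolating at all has loss 1.

Let $\Lambda_0=-\log(1-F_0)=\log(p/\varepsilon)$. A *window* is an interval $J=[\tau_1,\tau_2]$ with $0<L<\infty$, where $L=\Lambda_0(\tau_2)-\Lambda_0(\tau_1)$. We write $\Pr_J$ and $\mathbb E_J$ when $\tau$ is drawn from $d\Lambda_0/L$ on $J$, independently of everything else. Thus $\tau$ is uniform for exponential $F_0$, and $\log\tau$ is uniform for Pareto $F_0$. The risk is
$$R_J(\hat p)=\mathbb E_J\,\ell(\hat p(\tau);F(\tau),p).$$
The procedures below do not use $\Lambda_0$.

### 2.1. Weighting the extrapolation rules

Fix rules $\hat p_1,\dots,\hat p_M$, a probability vector $\pi$ with positive entries, and constants $0<\eta<1/2$ and $0\le\kappa<1$.

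We index the past by the height of the Kaplan–Meier curve, called the *level*. Put $\bar x=\hat F_n(\infty)$ and $t(y)=\inf\{t:\hat F_n(t)>y\}$. The forecast of rule $i$ at level $y<\bar x$ is $a_i(y)=\hat p_i(t(y))$. Its gain against a target $q>y$ is
$$g_i^q(y)=\frac{1-\ell(a_i(y);y,q)}{q-y}.$$

At level $x$, the back-test uses $x$ itself as the target. For $\kappa=0$ the weights are
$$w_i(x)\propto\pi_i\exp\{\eta B_i(x)\},\qquad B_i(x)=\int_0^xg_i^x(y)\,dy.\tag{2.2}$$
A positive $\kappa$ lets a rule recover from a poor start. In general, let $W^q$ solve
$$\frac{dW_i^q}{dy}=\eta\Big\{(1-\kappa)g_i^qW_i^q+\kappa\pi_i\sum_jg_j^qW_j^q\Big\},\qquad W^q(0)=\pi,\tag{2.3}$$
and let $w(x)$ be $W^x(x-)$ normalized to sum to one. By Lemma 8 this limit is finite for almost every $x$. Elsewhere set $w(x)=\pi$.

At follow-up $\tau$ we use the forecasts $\hat p_i(t(y)\wedge\tau)$, which depend only on $\mathcal D_\tau$. We evaluate the weights at
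$$X(\tau)=\hat F_n(\tau-)+V\Delta(\tau),\qquad\Delta(\tau)=\frac{1-\hat F_n(\tau-)}{Y(\tau)\vee1},$$
where $V$ is an independent uniform variable on $(0,1)$. This is the current level plus a random fraction of one Kaplan–Meier step.

The *back-tested estimator* $\hat p^B(\tau)$ equals $\hat p_i(\tau)$ with probability $w_i(X(\tau))$. One may instead report the smallest weighted median $\tilde a(x)$ of the forecasts. Since $\ell$ is monotone in $a$ on either side of $q$, at least half of the weight lies on forecasts whose loss is no smaller than the median's. Hence the median has at most twice the weighted mean loss.

### 2.2. An upper confidence bound for $p$

The Kaplan–Meier curve bounds $p$ from below, up to sampling error. What is lacking is an upper bound, that is, a lower bound for the cure rate.

Fix $c,K>1$, $0<b\le1$ and $0<\theta<1$, and put $e(y)=c\,(\tilde a(y)-y)_+$. Say that a level $y\ge0$ is *refuted at $x$* if $y+e(y)<x$. Call $[x-e(x)/\theta,\,x]$ the *look-back* of $x$. The level $x$ *passes* if $e(x)>0$ and the levels in its look-back that are refuted at $x$ have Lebesgue measure at most $b\,e(x)$. Define
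$$U(x)=\begin{cases}x+Ke(x)&\text{if $x$ passes,}\\ \infty&\text{otherwise.}\end{cases}\tag{2.4}$$
At follow-up $\tau$ we report $U=U(X(\tau))$. An infinite value means that no claim is made.

## 3. Finite-sample theory

For a window $J$ and any $0<\zeta<1$, write
$$\rho=\frac{1+\zeta}{1-\zeta},\qquad\beta_n=\frac{8}{n\zeta^2\varepsilon(\tau_2)^2\{1-F(\tau_2)\}^2\Pr(Z\ge\tau_2)},\qquad C_\eta=\frac{1+2\eta}{1-2\eta}\exp(9\eta/2).$$

**Theorem 1 (Oracle inequality).** *For every $n$, every continuous $F_0$, every window $J$, all rules $\hat p_1,\dots,\hat p_M$ and every $i$,*
$$R_J(\hat p^B)\le\rho^3C_\eta\Big\{R_J(\hat p_i)+\kappa+\frac{r_i}{L}\Big\}+\beta_n,$$
*where $r_i=\eta^{-1}\log(1/\pi_i)$ if $\tau_1=0$, and $r_i=1+\eta^{-1}\log\{1/(\kappa\pi_i)\}$ otherwise.*

**Theorem 2 (Optimality).** *Fix $M\ge2$ and $L>0$. In each model take $J=[0,\tau_2]$ with $\Lambda_0(\tau_2)=L$.*

*(i) There are $M$ rules with the following property. For every $n$, every censoring law and every estimator $\hat p$, there is a model in which one of the rules has risk zero and*
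$$R_J(\hat p)\ge\frac{\min(L,\log M)-3}{L}.$$

*(ii) Consider the noise-free problem, in which rules and estimators see $F$ on $[0,\tau]$. If $L\ge8\log M$, then*
$$\sup_{\hat p_1,\dots,\hat p_M}\ \inf_{\hat p}\ \sup_F\Big\{R_J(\hat p)-\min_iR_J(\hat p_i)\Big\}\asymp\sqrt{\frac{\log M}{L}}$$
*with absolute constants. Back-testing attains this order with uniform $\pi$, $\kappa=0$ and $\eta=\frac12\sqrt{(\log M)/L}$.*

**Remark 3.**

1. The leading constant in Theorem 1 tends to one as $\eta,\zeta\to0$. For fixed $p<1$ and $\zeta$, the term $\beta_n$ vanishes when $n\varepsilon(\tau_2)^2\Pr(Z\ge\tau_2)\to\infty$. In this regime the missing mass dominates the sampling error.
2. With $\kappa>0$, one estimator satisfies the inequality on all windows at once. The best model and sample fraction may therefore change with the follow-up.
3. By Theorem 2, the worst-case effective sample size for choosing an extrapolation is $L$, however large $n$ is. The lower bounds leave $F_0$ free beyond $\tau_2$, so assuming a Pareto, Weibull or log-normal tail does not remove them.
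4. The average cannot be replaced by one prescribed $\tau$. Take two models that agree on $[0,\tau]$ and have missing masses $\varepsilon<\varepsilon'$. One of two constant rules is exact in each, but by (2.1) the two losses of any forecast add up to at least $1-\varepsilon/\varepsilon'$.

We turn to the confidence bound. Put $C_K=8+\log\{K/(K-1)\}$.

**Theorem 4 (Coverage and tightness).** *For every $n$, every continuous $F_0$, every window $J$ and all rules,*
$$\Pr\nolimits_J(U<p)\le\rho^2C_K\Big\{\frac1L+\frac{2}{\log(1/\theta)}\Big\}+\beta_n.$$
*Moreover, with a constant $C'$ depending only on $b,c,\theta$,*
$$\Pr\nolimits_J\big\{U>p+\rho(c^2K-1)\varepsilon(\tau)\big\}\le\rho^3C'\Big\{R_J(\hat p^B)+\frac1L\Big\}+\beta_n.$$

The randomness in $\tau$ can also come from the design. In the *randomized event-driven study* there is no drop-out, so $C=\infty$. We draw $X$ uniformly on $(0,1)$, independently of the sample, and close the study at $\tau=t(X)$, the time of event number $\lfloor nX\rfloor+1$. We then report $U=U(X)$. If there are not that many susceptibles, then $\tau=\infty$ and nothing is reported.

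**Theorem 5 (Event-driven studies).** *Consider the randomized event-driven study with continuous $F_0$. For $\varepsilon(t)>0$, write $\Pr^t$ for probability given $t<\tau<\infty$.*

*(i) For all rules, all $n$ and $t$, and all $z>0$,*
$$\Pr\nolimits^t(U+z<p)\le\frac{1+b}{K}+(4+b)\theta+\exp(-2nz^2).$$

*(ii) Let $M=1$ and $n\varepsilon(t_n)^2\to\infty$. Suppose that for each $A>1$, the supremum of $\ell(\hat p_1(s);F(s),p)$ over $\{s:A^{-1}\le\varepsilon(s)/\varepsilon(t_n)\le A\}$ tends to zero in probability. Then, for $z_n=O(n^{-1/2})$ and $K'>c^2K$,*
$$\Pr\nolimits^{t_n}\{U+z_n<F(\tau)+K'\varepsilon(\tau)\}\to1.$$

*(iii) Fix $n$ and $t$. Let $U'$ be any statistic available at closure such that $\Pr^t(U'<p)\le\alpha$ in all models. Then in every model, for $1<K'\le\{1-F(t)\}/\varepsilon(t)$,*
$$\Pr\nolimits^t\{U'<F(\tau)+K'\varepsilon(\tau)\}\le K'\alpha.$$

**Remark 6.**

1. Part (i) holds for every $t$, so coverage is not obtained merely from studies that close early.
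2. Given $K'>1/\alpha$, choose $K\in(1/\alpha,K')$, then $b$, $\theta$ and $c-1$ small, and $z$ a large multiple of $n^{-1/2}$. The bound $U+z$ has error level $\alpha$ for all tails. Under the condition in (ii), it asymptotically inflates the missing mass by less than $K'$. By (iii), for $p<1$ and $\varepsilon(t_n)\to0$, no valid bound does this with $K'<1/\alpha$, even in a single model. In this sense the factor $1/\alpha$ is exact.

## 4. Asymptotic behavior and examples

Fix $\alpha,\xi>0$ and a sequence of rules. Use the first $M_n\to\infty$ of them, with $\pi_i\propto i^{-2}$, $\eta=1/4$, $\kappa=0$ and $b=1$. Choose $c,K$ with $c^2K<1+\xi$, and then $\theta$ with $2C_K\le\alpha\log(1/\theta)$. Theorems 1 and 4, with a small fixed $\zeta$, give the following.

**Corollary 7.** *Let $p<1$ and let $F_0$ be continuous. Let $J_n=[0,\tau_n]$, where $\varepsilon(\tau_n)\to0$ and $n\varepsilon(\tau_n)^2\Pr(Z\ge\tau_n)\to\infty$. Then*
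$$\limsup_n\Pr\nolimits_{J_n}(U<p)\le\alpha.$$
*If in addition*
$$\inf_i\limsup_nR_{J_n}(\hat p_i)=0,\tag{4.1}$$
*then $R_{J_n}(\hat p^B)\to0$ and $\Pr_{J_n}\{U>p+\xi\varepsilon(\tau)\}\to0$.*

Thus one procedure recovers the missing mass on average whenever any rule on the list does. If none does, it still rarely makes a false claim.

For an explicit list, take three-point rules of the type used in [6, 7]. For rational $u>0$ and $v\le1$, put $\psi(t)=(t-ut^v)_+$ with $\psi(0)=0$. Let $d_1$ and $d_2$ be the increments of $\hat F_n$ over $(\psi(t),t)$ and $(\psi(\psi(t)),\psi(t)]$. Add $d_1^2/(d_2-d_1)$ to $\hat F_n(t-)$ if $d_2>d_1$, and add nothing otherwise.

With $\lambda(t)=\Lambda_0(t)-\Lambda_0(\psi(t))$, the noise-free ratio $r=d_1^2/\{(d_2-d_1)\varepsilon(t)\}$ satisfies
$$\frac1r-1=\frac{\exp\{\lambda(\psi(t))-\lambda(t)\}-1}{[1-\exp\{-\lambda(t)\}]^2}.\tag{4.2}$$
In each of the following cases $\liminf\lambda>0$, and the upper limit of the absolute value of (4.2) can be made arbitrarily small.

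- *Pareto-type tails.* Take $v=1$ and $u=1/2$. Then $\lambda$ has a positive limit.
- *Weibull with shape $\beta$.* Take $1-\beta<v<1-\beta/2$. Then $\lambda\to\infty$ and $\lambda(\psi(t))-\lambda(t)=O(t^{\beta+2v-2})$.
- *Log-normal with parameter $\sigma$.* Take $v=1$ and $u$ small. Then $\lambda\to\infty$ and the difference tends to $-\log^2(1-u)/\sigma^2$.
- *Seasonal hazards,* meaning continuous, positive, periodic and non-constant. Take $v=0$ and $u$ close to the unknown period.

For such choices, $d_1$ and $d_2-d_1$ eventually exceed a constant multiple of $\varepsilon(t)$. The sampling error is $o_P(\varepsilon(\tau_n))$ by Lemma 10, and bounded $t$ has vanishing weight. So (4.1) holds in all four cases. The seasonal distributions belong to no max-domain of attraction. The same calculation verifies the accuracy condition of Theorem 5(ii) in the first two cases when $t_n\to\infty$.

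## 5. Conclusion

Shortening the follow-up, used informally in [1], can serve as cross-validation for cure rate extrapolation. On average over follow-up, it selects among tail models and tuning parameters at a cost of optimal order, and it yields confidence bounds that do not rely on any of the models being right.

The results have limits. They do not identify $p$ at a fixed follow-up. They concern the relative error to first order, and do not say that a faster rate of the best rule is inherited. The constants in Theorems 1 and 4 are conservative, so these bounds are informative only when $L$ is large, although Theorem 2 shows that the need for $L\gtrsim\log M$ is intrinsic. We have not studied the procedures numerically.

## Appendix A. Proof of Theorem 1

### A.1. A deterministic inequality

Here $a_1,\dots,a_M$ are arbitrary measurable functions on $[0,\bar x)$. Put $e_i(y)=(a_i(y)-y)_+$. By (2.1),
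$$g_i^q(y)=g(e_i(y),q-y),\qquad g(e,s)=\frac{e}{(e\vee s)^2}.$$
For each $e\ge0$, the function $g(e,\cdot)$ is nonincreasing on $(0,\infty)$ and has integral at most 2.

Let $|W|=\sum_iW_i$ and $\pi^j=(1-\kappa)\mathbf 1_j+\kappa\pi$, where $\mathbf 1_j$ is the $j$th unit vector. For a vector $h\ge0$, put $\mathsf A(h)W=\sum_jh_jW_j\pi^j$. Then (2.3) reads $W'=\eta\mathsf A(g^q)W$. The matrix has nonnegative entries, so all terms of the Picard series are nonnegative. Consequently solutions increase with $y$ and with $h$, and nonnegative supersolutions dominate solutions.

For a probability vector $v$, let $u_v(y,x)$ be the total mass at $x-$ of the solution with target $x$ started from $v$ at level $y$.

**Lemma 8.** *For every $v$, every $y$ and every nonincreasing $\phi\ge0$,*
$$\int_y^{\bar x}\phi(x-y)\,u_v(y,x)\,dx\le\frac1{1-2\eta}\int_0^\infty\phi(s)\,ds.$$

*Proof.* The Picard series is $u_v=\sum_m\eta^mu_v^{(m)}$, where $u_v^{(0)}=1$ and
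$$u_v^{(m+1)}(y,x)=\sum_jv_j\int_y^xg(e_j(z),x-z)\,u^{(m)}_{\pi^j}(z,x)\,dz.$$
We show by induction that $u_v^{(m)}$ satisfies the claim with constant $2^m$. This is clear for $m=0$. For the inductive step, apply the hypothesis at $z$ with $\phi=g(e_j(z),\cdot)$. Tonelli's theorem gives
$$\int_y^{y'}u_v^{(m+1)}(y,x)\,dx\le2^{m+1}(y'-y),\qquad y<y'\le\bar x.$$
A nonincreasing $\phi$ is almost everywhere a mixture of indicators of intervals $(0,s)$, so the claim follows for $m+1$. Now sum over $m$. ∎

Fix a true target $q$. Write $\mu_q(dx)=dx/(q-x)$, $\ell_i(x)=\ell(a_i(x);x,q)$ and $\hat\ell=\sum_iw_i\ell_i$.

**Proposition 9.** *For every interval $I\subset[0,\bar x\wedge q)$ with $\mu_q(I)<\infty$,*
$$\int_I\hat\ell\,d\mu_q\le C_\eta\Big\{\int_I\ell_i\,d\mu_q+\kappa\mu_q(I)+r_i\Big\}.$$
*The first value of $r_i$ in Theorem 1 applies if $I$ starts at 0. The second always applies.*

*Proof. Step 1: weights that know the target.* Put $v=W^q/|W^q|$, $\bar g=\sum_jv_jg_j^q$ and $\bar\ell=\sum_jv_j\ell_j$. Then
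$$v_i'=\eta\{(1-\kappa)g_i^qv_i+(\kappa\pi_i-v_i)\bar g\}.$$
Since $v_i(0)=\pi_i$, it follows that $v_i\ge\kappa\pi_i$ throughout. Also
$$(\log v_i)'\ge\eta\{(1-\kappa)g_i^q-\bar g\}\ge\eta\,\frac{\bar\ell-\ell_i-\kappa}{q-y}.$$
If $x_0$ is the left end of $I$, integration and $v_i\le1$ give
$$\int_I\bar\ell\,d\mu_q\le\int_I\ell_i\,d\mu_q+\kappa\mu_q(I)+\eta^{-1}\log\{1/v_i(x_0)\}.\tag{A.1}$$

*Step 2: the effect of using the wrong target.* Fix $x\in I$. For $y<x$, write $s=x-y$ and $\epsilon=q-x$. Define
$$f_j(y,x)=g(e_j(y),s)\,\mathbf 1\Big\{s<\frac{q-y}2,\ e_j(y)\le\frac{q-y}2\Big\},\qquad
d(y)=\begin{cases}\dfrac1s-\dfrac s{(s+\epsilon)^2},&s\ge\epsilon,\\[2mm]\dfrac3{2(s+\epsilon)},&s<\epsilon.\end{cases}$$
The term $f_j$ is the false credit that a rule earns by badly underestimating. We claim that
$$0\le g_j^x(y)-g_j^q(y)\le d(y)+f_j(y,x),\qquad\int_0^xd(y)\,dy\le\tfrac12+\tfrac52\log2<\tfrac94.\tag{A.2}$$

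Indeed, $g(e,s)-g(e,s+\epsilon)$ is nonnegative, increases in $e$ up to $e=s$, and is nonincreasing afterwards. Its value at $e=s$ gives the case $s\ge\epsilon$. Now let $s<\epsilon$, which is the same as $s<(q-y)/2$. If $e>(s+\epsilon)/2$, the difference is at most its value at $e=(s+\epsilon)/2$, which is $d(y)$. Otherwise it is at most $f_j$. The two pieces of $d$ have integrals at most $\frac12+\log2$ and $\frac32\log2$.

*Step 3: comparison of weights.* Suppose $W^x(x-)$ is finite. Put $h_j=\min(g_j^x,g_j^q+d)$, and let $\widetilde W'=\eta\mathsf A(h)\widetilde W$ with $\widetilde W(0)=\pi$. Then $W^q\le\widetilde W\le W^x$.

Since $v\ge\kappa\pi$, we have
$$\mathsf A(1,\dots,1)W^q=(1-\kappa)W^q+\kappa\pi|W^q|\le2W^q.$$
Hence $\exp(2\eta\int_0^yd)\,W^q(y)$ is a supersolution for $\widetilde W$, and so $\widetilde W\le\exp(9\eta/2)\,W^q$.

Variation of constants and $g_j^x-h_j\le f_j$ give
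$$|W^x(x-)|-|\widetilde W(x)|\le\eta\int_0^x\sum_jf_j(y,x)\,\widetilde W_j(y)\,u_{\pi^j}(y,x)\,dy.$$
Because $0\le\ell_j\le1$,
$$\sum_jW_j^x(x-)\ell_j(x)\le\sum_j\widetilde W_j(x)\ell_j(x)+|W^x(x-)|-|\widetilde W(x)|.$$
Divide by $|W^x(x-)|$, which is at least $|W^q(y)|$ for every $y\le x$. We obtain
$$\hat\ell(x)\le\exp(9\eta/2)\Big\{\bar\ell(x)+\eta\int_0^x\sum_jv_j(y)f_j(y,x)\,u_{\pi^j}(y,x)\,dy\Big\}.\tag{A.3}$$

*Step 4: false credit is paid for by true loss.* For fixed $y$, the function $f_j(y,x)$ is nonincreasing in $x>y$. It either vanishes or has integral
$$\int_0^{(q-y)/2}g(e_j(y),s)\,ds=2-\frac{2e_j(y)}{q-y}=2\ell_j(y).$$
Where $f_j\ne0$ we have $q-x\ge(q-y)/2$. For $x\in I$, this forces $y$ into the interval $I^+$ obtained by extending $I$ to the left by $\mu_q$-length $\log2$, stopping at 0. By Lemma 8,
$$\int_{I\cap(y,\infty)}f_j(y,x)\,u_{\pi^j}(y,x)\,\mu_q(dx)\le\frac{4\ell_j(y)}{(1-2\eta)(q-y)}\,\mathbf 1\{y\in I^+\}.$$
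Integrating (A.3) therefore yields
$$\int_I\hat\ell\,d\mu_q\le\exp(9\eta/2)\Big\{\int_I\bar\ell\,d\mu_q+\frac{4\eta}{1-2\eta}\int_{I^+}\bar\ell\,d\mu_q\Big\}.$$
The set $I^+\setminus I$ has $\mu_q$-measure less than 1, and measure zero if $I$ starts at 0. Now apply (A.1). ∎

### A.2. From levels to follow-up times

We may assume $\beta_n<1$. Put $\bar H=\Pr(Z\ge\tau_2)$ and
$$\Gamma(t)=\mathbf 1\Big\{Y(t)\ge n\bar H/2,\ \sup_{s\le t}|\hat F_n(s-)-F(s)|\le\zeta\varepsilon(\tau_2)/2\Big\}.$$
This process is predictable and nonincreasing. If $t\le\tau_2$ and $\Gamma(t)=1$, then $\Delta(t)\le2/(n\bar H)\le\zeta\varepsilon(\tau_2)/2$. So for every value of $V$,
$$|X(t)-F(t)|\le\zeta\varepsilon(t).\tag{A.4}$$

Let $I$ be the union of the steps $[\hat F_n(t-),\hat F_n(t))$ over event times $t\in J$ with $\Gamma(t)=1$. It is empty or an interval ending below $p$, and in the latter case it starts at 0 if $\tau_1=0$.

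Let $\varphi(x)\in[0,1]$ be a measurable quantity determined by $p$, $x$ and the forecasts up to level $x$. Write $\varphi[t]$ for its value at $X(t)$, computed from the forecasts available at follow-up $t$.

**Lemma 10.** *We have $\Pr\{\Gamma(\tau_2)=0\}\le\beta_n$ and*
$$\rho^{-1}L\,\mathbb E_J\{\Gamma(\tau)\varphi[\tau]\}\le\mathbb E\int_I\varphi\,d\mu_p\le\rho L\,\mathbb E_J\{\Gamma(\tau)\varphi[\tau]\}.$$

*Proof.* Let $N$ count the observed events. We use two standard facts [8, Chapters 1–3]. The process $\mathcal M=N-\int Y\,dF/(1-F)$ is a martingale with predictable variation $\int Y\,dF/(1-F)$. Also, while $Y(t)>0$,
$$\frac{\hat F_n(t)-F(t)}{1-F(t)}=\int_0^t\frac{1-\hat F_n(s-)}{1-F(s)}\,\frac{d\mathcal M(s)}{Y(s)}.$$

Chebyshev's inequality gives $\Pr\{Y(\tau_2)<n\bar H/2\}\le4/(n\bar H)\le\beta_n/2$. Off this event we may insert $\mathbf 1\{Y(s)\ge n\bar H/2\}$ in the integral. The resulting martingale has second moment at most $[n\bar H\{1-F(\tau_2)\}^2]^{-1}$ at $\tau_2$. By Doob's inequality, its absolute value exceeds $\zeta\varepsilon(\tau_2)/2$ somewhere on $[0,\tau_2]$ with probability at most $\beta_n/2$. This proves the first claim.

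Almost surely the event times are distinct, and $d\hat F_n=\Delta\,dN$. At an event time, $X(t)$ is uniform on the corresponding step given the sample, and $\varphi[t]=\varphi(X(t))$. For fixed $V$, the process $\varphi[t]$ is predictable. Hence
$$\mathbb E\int_I\varphi\,d\mu_p=\mathbb E\int_J\frac{\Gamma(t)\varphi[t]}{p-X(t)}\,\Delta(t)\,dN(t)
=\mathbb E\int_J\Gamma(t)\varphi[t]\,\frac{\varepsilon(t)}{p-X(t)}\,\frac{1-\hat F_n(t-)}{1-F(t)}\,d\Lambda_0(t),$$
where we used $dF=\varepsilon\,d\Lambda_0$. By (A.4) and $\varepsilon\le1-F$, the product of the last two fractions lies in $[\rho^{-1},\rho]$. ∎

When $\Gamma(t)=1$, equations (2.1) and (A.4) give
$$(1-\zeta)\,\ell(a;X(t),p)\le\ell(a;F(t),p)\le(1+\zeta)\,\ell(a;X(t),p).\tag{A.5}$$
Apply Proposition 9 to each sample with $q=p$, and take expectations. Lemma 10 for $\varphi=\hat\ell$, $\ell_i$ and $1$, together with (A.5), gives
$$R_J(\hat p^B)\le\beta_n+(1+\zeta)\rho\,C_\eta\Big\{\frac{\rho R_J(\hat p_i)}{1-\zeta}+\rho\kappa+\frac{r_i}L\Big\}.$$
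This implies Theorem 1. ∎

## Appendix B. Proof of Theorem 2

**Part (i).** Take the constant rules $p_j=j/M$, $j\le M$. In model $j$, let $p=p_j$ and $F(t)=t$ until $\Lambda_0$ reaches $L$. Put $L'=\min(L,\log M)$ and $t_j=p_j\{1-\exp(-L')\}$. The law of $\hat e(t)=(\hat p(t)-t)_+$ is the same in all models with $t\le t_j$. In model $j$,
$$L\,R_J(\hat p)\ge L'-\int_0^{t_j}\mathbb E\,g(\hat e(t),p_j-t)\,dt.$$

Average the integral over $j$. The part with $p_j-t\ge1/M$ contributes at most 2, because for each $t\le1$ it is bounded by a lower Riemann sum for $\int g(\hat e(t),s)\,ds$. Since $g(e,s)\le1/s$, the rest contributes at most
$$\frac1M\sum_j\log_+\frac{\exp(L')}j\le\frac{\exp(L')}M\le1.$$
So $L\,R_J(\hat p)\ge L'-3$ for some $j$.

**Part (ii).** For the upper bound, define the levels from $F$ instead of $\hat F_n$. The map $x=F(\tau)$ carries $d\Lambda_0$ to $\mu_p$, and $t(F(\tau))=\tau$ for $dF$-almost every $\tau$. Proposition 9 and $C_\eta=1+O(\eta)$ give the claim.

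For the lower bound, we construct a prior under which two very different forecasts are repeatedly both optimal. We then use the usual random-sign argument of online learning. Put $k=\lfloor\log_2M\rfloor$ and $N=k\lfloor L/(5k)\rfloor$, so that $L/10\le N\le L/5$.

*The target.* Define nested intervals $Q_1=[0,1]\supset\dots\supset Q_{N+1}$. In the affine coordinate in which $Q_m=[0,1]$, the interval $Q_{m+1}$ is $P_0=[0.25,0.26]$ or $P_1=[0.75,0.76]$, according to an independent fair coin $\omega_m$. Let $p$ be the right end of $Q_{N+1}$. The gain $g((a-x)_+,p-x)\,dx$ is unchanged by such changes of coordinate.

Work in the coordinate of $Q_m$. For $0\le x\le1/8$ we have $g\le8$, and
$$g(a-x,p-x)-g(a'-x,p-x)\ge2/5\qquad\text{if }p,a\in P_\omega,\ a'\in P_{1-\omega}.\tag{B.1}$$
Indeed, $1-\ell$ exceeds $0.9$ for $a$ and is below $0.5$ for $a'$, while $p-x\le1$.

*A tie.* Let $G_\omega(x,a)=\mathbb E\{g(a-x,p-x)\mid\omega_m=\omega\}$. For $r\ge0$ put
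$$\Psi(x,r)=\max_{a\in P_0}(rG_0+G_1)(x,a)-\max_{a\in P_1}(rG_0+G_1)(x,a).$$
By (B.1), $\Psi(x,0)\in[-8,-2/5]$, and the difference quotients of $\Psi$ in $r$ lie in $[2/5,8]$. So there is a unique zero $r(x)\in[1/20,20]$. For $r\le20$, the function $\Psi$ is Lipschitz in $x$ with an absolute constant. Hence $\log r(x)$ is Lipschitz with an absolute constant $c_1$.

The functions $s_1(x)=\exp(-c_1x)/20$ and $s_0(x)=r(x)s_1(x)$ are then nonincreasing, at most 1, and bounded below by a positive absolute constant. Draw $S_m\in[0,1/8]$ with
$$\Pr(S_m>x\mid\omega_m=\omega)=s_\omega(x),\qquad0\le x<1/8,$$
so that the pairs $(\omega_m,S_m)$ are independent over $m$.

*The curve.* Let $F$ have slope 1 while its value crosses the part $[0,S_m]$ of $Q_m$, and then slope $2+\omega_m$ until it reaches $Q_{m+1}$. On reaching $Q_{N+1}$ it has revealed $p$, and $\Lambda_0\le N\log100\le L$. From there it increases continuously to $p$.

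On the $m$th stretch of slope 1, at position $x\in(0,1/8)$, the posterior odds of $\omega_m=0$ are $r(x)$. As a function of $a$, the posterior expected gain is convex between consecutive possible values of $p$. It is nondecreasing to their left and decreasing to their right. So it is maximized in $P_0\cup P_1$. Since $\Psi(x,r(x))=0$, it has a maximizer in each of $P_0$ and $P_1$. Take the smallest one in each.

*The rules.* Split $\{1,\dots,N\}$ into $k$ equal groups and fix signs $\chi_1,\dots,\chi_N$. Index the rules by $\sigma\in\{-1,1\}^k$, repeating some if $2^k<M$. On the $m$th stretch of slope 1, with $m$ in group $l$, rule $\sigma$ uses the maximizer in $P_1$ if $\sigma_l\chi_m=1$, and the one in $P_0$ otherwise. Elsewhere all rules use a common maximizer of the posterior expected gain.

The window ends only after $p$ has been revealed. So every one of these rules maximizes the prior expectation of the total gain $L(1-R_J)$ among all estimators.

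Let $D_m$ be the difference between the gains of the two maximizers over the $m$th stretch. By (B.1), $|D_m|\ge2S_m/5$, so $\mathbb E|D_m|\ge c_2$ for an absolute $c_2>0$. The total gain of the best rule exceeds the mean over $\sigma$ by
$$\frac12\sum_{l=1}^k\Big|\sum_{m\in\text{group }l}\chi_mD_m\Big|.$$
Average over uniform signs $\chi$ and over the prior. By the Khintchine and Cauchy–Schwarz inequalities, the result is at least $c_3k\sqrt{N/k}\ge c_4\sqrt{L\log M}$, with absolute constants. Fix signs that attain this value. Every estimator then has prior mean excess risk at least $c_4\sqrt{(\log M)/L}$. ∎

## Appendix C. Proof of Theorem 4

Return to the deterministic setting of Section A.1, and write $|E|$ for Lebesgue measure. Let $E_K$ be the set of passing levels $x<\bar x$ with $x+Ke(x)<q$. Whether a level passes does not depend on $K$.

**Lemma 11.** *Let $0\le x_0<q$, and let $I\subset[0,\bar x\wedge q)$ be an interval.*

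*(a) $|E_K\cap[x_0,q)|\le\{(1+b)/K+(4+b)\theta\}(q-x_0)$.*

*(b) $\mu_q(E_K\cap I)\le C_K\{1+2\mu_q(I)/\log(1/\theta)\}$.*

*(c) $\mu_q\{x\in I:U(x)>x+c^2K(q-x)\}\le C'\big(1+\int_I\hat\ell\,d\mu_q\big)$.*

*Proof.* (a) Put $E=E_K\cap[x_0,q)$. On $E$ we have $0<e<(q-x_0)/K$. Let $x_1$ be the supremum of $x_0$ and of those $x\in E$ whose look-back extends below $x_0$. For such an $x$, every $y\in E\cap[x_0,x]$ is either refuted at $x$ or satisfies $x-y\le e(y)<(q-x_0)/K$. Since $x$ passes, it follows that
$$|E\cap[x_0,x_1]|\le(1+b)(q-x_0)/K.$$

The look-backs of points of $E'=E\cap(x_1,q)$ lie in $[x_0,q]$. Start from $y_0=x\in E'$. If the look-back of $y_j$ contains a point $y\in E'$ that is not refuted at $y_j$ and has $e(y)>2e(y_j)$, set $y_{j+1}=y$. As $e$ is bounded on $E'$, this stops at some $y_m$. Since $y_{j-1}-y_j\le e(y_j)$, we have $x-y_m\le2e(y_m)$.

Each point of $E'$ in the look-back of $y_m$ is refuted at $y_m$ or lies within $2e(y_m)$ of $y_m$. So $E'$ has measure at most $(4+b)e(y_m)$ in $[y_m-e(y_m)/\theta,\,x]$. Thus every $x\in E'$ is the right end of a nondegenerate interval in $[x_0,q]$ on which $E'$ has density at most $(4+b)\theta$.

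For compact $S\subset E'$, put $\Phi(x)=|S\cap[x_0,x]|-(4+b)\theta(x-x_0)$ on $[x_0,q]$. Suppose $\max\Phi>0$. The first maximizer lies in $S$, because $\Phi$ is strictly decreasing off $S$. The interval just constructed then gives an earlier point where $\Phi$ is at least as large, a contradiction. Hence $|S|\le(4+b)\theta(q-x_0)$, and inner regularity proves (a).

(b) By subdividing $I$, it suffices to show that $\mu_q(E_K\cap I)\le C_K$ when $\mu_q(I)\le\frac12\log(1/\theta)$. Let $x_0$ be the left end of such an $I$, so that $q-x\ge\sqrt\theta\,(q-x_0)$ on $I$. Part (a) with $K_1=\theta^{-1/2}$ gives $|E_{K_1}\cap I|\le7\sqrt\theta\,(q-x_0)$. Hence $\mu_q(E_{K_1}\cap I)\le7$.

If $x\in(I\cap E_K)\setminus E_{K_1}$, then $e(x)\ge\sqrt\theta\,(q-x)\ge\theta(q-x_0)$. So the look-back of $x$ contains $[x_0,x]$. The points of this interval refuted at $x$ have $\mu_q$-measure at most $b\,e(x)/(q-x)\le1$. Any other $y\in E_K\cap[x_0,x]$ has $x-y<(q-y)/K$, which means $\mu_q[y,x]<\log\{K/(K-1)\}$. Letting $x$ increase to the supremum of $(I\cap E_K)\setminus E_{K_1}$ proves (b).

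(c) Let $\mathcal B$ be the set of levels $y<\bar x\wedge q$ with $\ell(\tilde a(y);y,q)>1-1/c$. The median property gives $\mathbf 1_{\mathcal B}\le2c\,\hat\ell/(c-1)$. Off $\mathcal B$,
$$q-y\le e(y)\le c^2(q-y),\tag{C.1}$$
so such a level is not refuted at any $x<q$.

Put $\nu=c^2/\theta$. A level $x\notin\mathcal B$ therefore passes, and has $U(x)\le x+c^2K(q-x)$, unless
$$|\mathcal B\cap[x-\nu(q-x),x]|>b(q-x).\tag{C.2}$$
Discard the initial part of $I$ of $\mu_q$-length $\log(1+\nu)$. For the remaining $x$, the interval in (C.2) lies in $I$. By Markov's inequality and Tonelli's theorem, those satisfying (C.2) have $\mu_q$-measure at most
$$\frac1b\int_{\mathcal B\cap I}\int_{(q-y)/(1+\nu)}^{q-y}\frac{ds}{s^2}\,dy=\frac\nu b\,\mu_q(\mathcal B\cap I).$$
The measure in (c) is thus at most $\log(1+\nu)+(1+\nu/b)\,\mu_q(\mathcal B\cap I)$. ∎

To prove Theorem 4, apply (b) and (c) with $q=p$ to the random interval $I$ of Section A.2, and take expectations. Use Lemma 10 for $1$, for $\hat\ell$, and for the indicators of $\{U(x)<p\}$ and $\{U(x)>x+c^2K(p-x)\}$. The first inequality follows at once. For the second, use (A.5) and note that when $\Gamma(\tau)=1$,
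$$X(\tau)+c^2K\{p-X(\tau)\}\le p+\rho(c^2K-1)\varepsilon(\tau).\qquad∎$$

## Appendix D. Proof of Theorem 5

Without drop-out, $\hat F_n$ is the empirical subdistribution function and $n\bar x$ is the number of susceptibles. The event $\{t<\tau<\infty\}$ equals $\{\hat F_n(t)\le X<\bar x\}$. Given the sample, it has probability
$$\bar x-\hat F_n(t)=\frac1n\sum_j\mathbf 1\{t<T_j<\infty\}.\tag{D.1}$$
Unconditionally it has probability $\varepsilon(t)$.

**Part (i).** Apply Lemma 11(a) to each sample, with $q=\bar x$ and $x_0=\hat F_n(t)$. This gives
$$\Pr\nolimits^t(U<\bar x)\le(1+b)/K+(4+b)\theta.$$
By (D.1), under $\Pr^t$ the variable $n\bar x$ has the law of $1+\mathrm{Bin}(n-1,p)$, which is stochastically larger than $\mathrm{Bin}(n,p)$. Hoeffding's inequality gives $\Pr^t(\bar x+z<p)\le\exp(-2nz^2)$. Add the two bounds.

**Part (ii).** By (D.1), the conditioning multiplies the law of the sample by a factor with mean 1 and variance at most $1/\{n\varepsilon(t_n)\}\to0$. So the assumed convergence in probability persists under $\Pr^{t_n}$, as does $\sup|\hat F_n-F|=o_P(\varepsilon(t_n))$. In particular, $(p-X)/\varepsilon(t_n)$ is asymptotically uniform on $(0,1)$.

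We also have $|y-F(t(y))|\le\sup|\hat F_n-F|$ for all $y<\bar x$. Hence, with probability tending to one, every level in $[X-c^2(p-X)/\theta,\,X]$ satisfies (C.1) with $q=p$. Then $X$ passes and $U\le X+c^2K(p-X)$. Since $X-F(\tau)$ and $z_n$ are both $o_P(\varepsilon(\tau))$, the claim follows.

**Part (iii).** Put $q=F(t)+K'\varepsilon(t)\in(p,1]$. For $s>t$, let $F^*$ be a continuous subdistribution function that equals $F$ on $[0,s]$ and has total mass $q$. The two models give the same law to studies that close by time $s$. Validity under $F^*$ therefore gives
$$\Pr(U'<q,\ t<\tau\le s)\le\alpha\{q-F(t)\}=\alpha K'\varepsilon(t).$$
Let $s\to\infty$ and divide by $\varepsilon(t)$ to get $\Pr^t(U'<q)\le K'\alpha$. Finally, for $\tau>t$ we have $F(\tau)+K'\varepsilon(\tau)=p+(K'-1)\varepsilon(\tau)\le q$. ∎

## References

[1] Beirlant, J., Bladt, M. and Van Keilegom, I. (2025). Non-parametric cure models through extreme-value tail estimation. arXiv:2504.00243.

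[2] Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge University Press.

[3] Delahaye, J.-P. (1981). Automatic selection of sequence transformations. *Math. Comp.* 37, 197–204.

[4] Delahaye, J.-P. and Germain-Bonne, B. (1980). Résultats négatifs en accélération de la convergence. *Numer. Math.* 35, 443–457.

[5] Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* 5(3).

[6] Escobar-Bach, M. and Van Keilegom, I. (2019). Non-parametric cure rate estimation under insufficient follow-up by using extremes. *J. R. Stat. Soc. B* 81, 861–880.

[7] Escobar-Bach, M., Maller, R., Van Keilegom, I. and Zhao, M. (2022). Estimation of the cure rate for distributions in the Gumbel maximum domain of attraction under insufficient follow-up. *Biometrika* 109, 243–256.

[8] Fleming, T. R. and Harrington, D. P. (1991). *Counting Processes and Survival Analysis.* Wiley.

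[9] Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *Adv. Neural Inf. Process. Syst.* 34.

[10] Gott, J. R. (1993). Implications of the Copernican principle for our future prospects. *Nature* 363, 315–319.

[11] Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. *Mach. Learn.* 32, 151–178.

[12] Khas'minskii, R. Z. (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.* 4, 309–318.

[13] Littlestone, N. and Warmuth, M. K. (1994). The weighted majority algorithm. *Inform. and Comput.* 108, 212–261.

[14] Maller, R. A. and Zhou, S. (1992). Estimating the proportion of immunes in a censored sample. *Biometrika* 79, 731–739.

[15] Qiao, M. and Valiant, G. (2019). A theory of selective prediction. *Conference on Learning Theory.* arXiv:1902.04256.

[16] Qiao, M. and Valiant, G. (2021). Exponential weights algorithms for selective learning. *Conference on Learning Theory.*

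[17] Tojeiro, C. A. V., Cribari-Neto, F., Souza, T. C. and Pereira, T. L. (2026). J- and MJ-type tests for non-nested parametric survival models with a cure fraction: a score test approach. arXiv:2607.01379.

[18] Yuen, T. P. and Musta, E. (2024). Testing for sufficient follow-up in survival data with a cure fraction. arXiv:2403.16832.
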